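\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\Input}{\item[\textbf{Input:}]}
\newcommand{\Output}{\item[\textbf{Output:}]}

\begin{document}
\begin{frontmatter}
\title{Near-Optimal Common-Index Slice Selection for Every Basis in the T-Product Framework}
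\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A t-product approximation built from actual slices must use the same indices at all $L$ nonredundant Fourier frequencies. The known error bound for tubal adaptive randomized pivoting (T-ARP) assumes that these frequencies are aligned. We give a method that needs no such assumption and competes with the best possible selection on every basis. Let $k(\cV,\eps)$ be the least number of slices that suffices for relative squared error $1+\eps$ on all tensors with leading right basis $\cV$, when the slices may be chosen by exhaustive search for each tensor. For $\eps\le1$, our polynomial-time algorithm reads only $\cV$, selects at most $(8+\eps\ln L)\,k(\cV,\eps)$ slices in expectation, and has expected error factor $(1+\eps)^2$. When $1/\eps$ is an integer, the term $\eps\ln L$ is optimal, including its constant, under a standard complexity assumption. The algorithm combines a semidefinite relaxation with a new unbiased rounding theorem, which converts any self-representation of a tensor into a common-index approximation with nearly the same error. We also obtain a sharp slice count in terms of leverage scores, a tolerance-driven method that needs no target rank, and relative-error bounds for tensor CUR and t-DEIM.
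\end{abstract}
\end{frontmatter}

\section{Introduction}

The t-product~\cite{KM} carries much of matrix algebra over to third-order tensors. In particular, the truncated tensor singular value decomposition (T-SVD) is a best approximation of given tubal rank. Approximations built from actual slices are often preferred, because they preserve the meaning and sparsity of the data. Slices have been selected by leverage scores~\cite{TM} and, more recently, by block volumes~\cite{HMS}.

For matrices, the selection problem is well understood. Adaptive Randomized Pivoting (ARP)~\cite{CK} attains the expected squared-error factor $r+1$ with $r$ columns. The factor $1+\eps$ takes $\Theta(r/\eps)$ columns in the worst case~\cite{DV,BDM,GS}, and these can be chosen from a row-space basis alone~\cite{CP}. An unbiased estimator with $O(r\log r+r/\eps)$ samples is given in~\cite{DWH}.

For tensors, one index set must serve $L$ matrices, one for each nonredundant Fourier frequency. Akdodshoev, Leplat and Ahmadi-Asl~\cite{ALA} identified this coupling and bounded the error of their common-index method, T-ARP, under frequency-alignment and rank-growth assumptions. They asked which tensors satisfy these assumptions, and they listed adaptive rank selection as a further problem. The general question behind their analysis is the following: for a given basis, how many common slices are needed, and can nearly so few be found efficiently?

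The same constraint appears in fair column subset selection. Matakos et al.~\cite{MOT} treat two groups through leverage scores. Song et al.~\cite{SVWZ} start from one subspace shared by all groups, and their error factor grows with the rank and the dimension. Higher-rank Kadison--Singer theorems~\cite{Kat,SY,Ban} allow several frames to be sparsified simultaneously with a logarithmic overhead, at a size governed by leverage scores. A count based on leverage scores can, however, exceed the true requirement by a factor proportional to $L$ (Example~\ref{ex:basic}).

This paper answers the general question, with the following results.
\begin{itemize}
\item We prove a rounding theorem (Theorem~\ref{thm:round}). Any approximation $\cX\approx\cX*\cT^\top$ can be replaced, without bias and with a factor $1+\delta$ in the squared error, by one that uses only a common set of slices. The size of this set is controlled by the column norms of the Fourier slices of $\cT$.
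\item We give an algorithm that is near-optimal on every basis (Theorem~\ref{thm:main}). For $\eps\le1$, it attains the factor $(1+\eps)^2$ with at most $8+\eps\ln L$ times the number of slices that any method needs for the factor $1+\eps$. In particular, the ratio is a constant for $\eps\le1/\ln L$. A semidefinite program takes the place of the alignment assumption.
\item We show that no efficient algorithm improves the constant in front of $\eps\ln L$, under a standard complexity assumption (Theorem~\ref{thm:hard}).
\item We derive an explicit slice count with sharp leading terms, bounds for tensor CUR and t-DEIM, and a rank-free method that competes with the best slices of the given tensor whenever that optimum is stable.
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:arp} fix the notation, recall ARP and T-ARP, and define the benchmark. Section~\ref{sec:main} contains the algorithms and their analysis. Lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists open problems. The paper is theoretical and reports no experiments.

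\section{Preliminaries}\label{sec:prelim}

For $\cX\in\R^{m\times n\times p}$, set $L=\lfloor p/2\rfloor+1$ and let $X_1,\dots,X_L$ be the first $L$ frontal slices of $\texttt{fft}(\cX,[\,],3)$. Put $(\mathbb F_\ell,\mu_\ell)=(\R,1/p)$ at the self-conjugate frequencies and $(\mathbb F_\ell,\mu_\ell)=(\mathbb C,2/p)$ at the others. Real tensors correspond bijectively to tuples of matrices $X_\ell$ over $\mathbb F_\ell$. The t-product $\cX*\mathcal Y$ has slices $X_\ell Y_\ell$, the transpose $\cX^\top$ has slices $X_\ell^H$, and the pseudoinverse is taken slicewise. The tubal rank is $\max_\ell\operatorname{rank}X_\ell$, and Parseval's identity reads
\[
\|\cX\|_F^2=\sum_{\ell=1}^L\mu_\ell\|X_\ell\|_F^2 .
\]
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $D_J$ for the coordinate projector onto $J\subseteq\{1,\dots,n\}$.

\begin{definition}[Basis]
A \emph{basis} is a tensor $\cV\in\R^{n\times r\times p}$ with $\cV^\top*\cV=\mathcal I_r$. We put $P_\ell=V_\ell V_\ell^H$. It is a \emph{leading right basis} of $\cX$ if each $V_\ell$ consists of $r$ leading right singular vectors of $X_\ell$. In that case $\cX_r=\cX*\cV*\cV^\top$ is a truncated T-SVD. The \emph{total leverage} of $\cV$ is
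\[
\tau(\cV)=\sum_{j=1}^n\max_\ell P_\ell(j,j)\in[r,rL].
\]
\end{definition}

\begin{definition}[Support]
A tensor $\cS\in\R^{n\times n\times p}$ is \emph{supported on $J$} if $S_\ell e_j=0$ for all $\ell$ and all $j\notin J$.
\end{definition}

If $\cS$ is supported on $J$, then $\cX*\cS^\top=\cX(:,J,:)*\cS(:,J,:)^\top$. Every approximation of $\cX$ from the t-span of $\cX(:,J,:)$ has this form, and its error is
\begin{equation}\label{eq:parseval}
\|\cX-\cX*\cS^\top\|_F^2=\sum_\ell\mu_\ell\|(I-S_\ell)X_\ell^H\|_F^2 .
\end{equation}
The best such approximation is $\Pi_J*\cX$, where $\Pi_J=\cX(:,J,:)*\cX(:,J,:)^\dagger$.

We work in exact arithmetic and state the bounds for exact minimizers of the convex programs below. Any feasible point may be used instead, and the bound on the number of slices then grows in proportion to its objective value.

\section{Adaptive randomized pivoting and the common-index benchmark}\label{sec:arp}

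ARP samples a row of an orthonormal basis with probability proportional to its squared norm, removes that direction, and repeats. T-ARP does the same with the squared norms summed over the frequencies. We recall its guarantee for comparison only.

\begin{theorem}[Akdodshoev, Leplat and Ahmadi-Asl~\cite{ALA}]\label{thm:ala}
Suppose that, along every possible history, the T-ARP probabilities at step $s$ are at most $\eta_s$ times the ARP probabilities of each frequency, and every selected row increases the rank at each frequency. Then the $r$ selected indices satisfy
\[
\E\|\cX-\cX(:,J,:)*\cV(J,:,:)^{-\top}*\cV^\top\|_F^2\le\Gamma_\eta\|\cX-\cX*\cV*\cV^\top\|_F^2,
\]
where $\Gamma_\eta=\prod_{s=1}^r\bigl(1+\eta_s/(r-s+1)\bigr)\ge r+1$.
\end{theorem}

Without these assumptions, $r$ slices need not suffice. We therefore measure a method against what the basis itself requires.

\begin{definition}[Slice complexity]\label{def:k}
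For a basis $\cV$ and $\eps>0$, let $k(\cV,\eps)$ be the least $k$ with the following property. For every $m$ and every $\cX\in\R^{m\times n\times p}$ with leading right basis $\cV$, there are a set $J$ with $|J|\le k$ and a tensor $\mathcal Y$ of tubal rank at most $r$ in the t-span of $\cX(:,J,:)$ such that
\[
\|\cX-\mathcal Y\|_F^2\le(1+\eps)\|\cX-\cX_r\|_F^2 .
\]
Let $k_\Pi(\cV,\eps)\le k(\cV,\eps)$ be defined in the same way without the restriction on the rank of $\mathcal Y$.
\end{definition}

Here $J$ and $\mathcal Y$ may depend on all of $\cX$, at any computational cost. In this notation, Theorem~\ref{thm:ala} gives a sufficient condition for $k(\cV,\Gamma_\eta-1)\le r$. Taking $\cX=\cV^\top$ shows that any finite error factor requires
\begin{equation}\label{eq:span}
\operatorname{rank}V_\ell(J,:)=r\qquad\text{for every }\ell .
\end{equation}

\begin{example}\label{ex:basic}
If the matrices $V_\ell$ are supported on disjoint sets of rows, then \eqref{eq:span} forces $|J|\ge rL$. In the other direction, let $r=1$, $n=L+1\ge3$, $\beta=\eps/(1+\eps)$ and $V_\ell=\sqrt{1-\beta}\,e_n+\sqrt\beta\,e_\ell$. The oblique projector $S_\ell=V_\ell e_n^\top/\sqrt{1-\beta}$ fixes $V_\ell$ and satisfies $\|I-S_\ell\|_2^2=1+\eps$. Hence $k(\cV,\eps)=1$. Yet $\tau(\cV)\ge\beta L$, and T-ARP violates \eqref{eq:span} with probability $\beta$.
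\end{example}

\section{Common-index pivoting without frequency alignment}\label{sec:main}

We first show how to round an arbitrary coefficient tensor $\cT$ to a tensor of small support. We then choose $\cT$ by convex optimization.

\subsection{Damped T-ARP}

Fix $\cT\in\R^{n\times n\times p}$, an accuracy $0<\delta\le1$, a parameter $\Lambda\ge1$ and weights $0<w_j\le1$. The weights are all equal to one except in part~(b) of Theorem~\ref{thm:main}. Define $\|z\|_w^2=\sum_jw_j|z_j|^2$ and
\begin{gather*}
a_j=\max_\ell\frac{\|T_\ell e_j\|^2}{w_j},\qquad b_j=\sum_\ell\frac{\|T_\ell e_j\|^2}{w_j},\\
\alpha=\frac{\delta}{1+\delta},\qquad\Omega=\frac{2\Lambda}{\alpha^2},\qquad\Theta=\frac1\alpha+\ln\Omega,\qquad A=\max\Bigl\{\sum_ja_j,\ 1+\Theta\Bigr\}.
\end{gather*}

\begin{algorithm}[H]
\caption{Damped T-ARP}\label{alg:round}
\begin{algorithmic}[1]
\Input $\cT$, $\delta$, $\Lambda$, $w$.
\Output An index set $J$ and a tensor $\cS$ supported on $J$.
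\State Set $J=\emptyset$, $u=\alpha\Omega$, and $S_\ell=T_\ell$ for all $\ell$.
\While{$u>\alpha$}\Comment{Sampling stage}
\State Set $h=u/\bigl(u+A(1+u)\bigr)$.
\State Draw the index $i$ with probability $a_i/A$, and no index with the remaining probability.
\State If $i$ is drawn, add it to $J$ and set $D=(A/a_i)e_ie_i^\top$. Otherwise set $D=0$.
\State Update $S_\ell\gets(1-h)S_\ell+hT_\ell\bigl[D+(I-D)S_\ell\bigr]$ for all $\ell$, and $u\gets(1-h)u$.
\EndWhile
\For{each $j\notin J$, in increasing order}\Comment{Pivoting stage}
\State Set $\displaystyle\pi=\max_\ell\frac{\|S_\ell e_j\|^2}{\|S_\ell e_j\|^2+\alpha^2w_j|1-S_\ell(j,j)|^2}$.
\State Draw $\chi\sim\operatorname{Bernoulli}(\pi)$, and add $j$ to $J$ if $\chi=1$.
\State If $0<\pi<1$, update $\displaystyle S_\ell\gets S_\ell+\frac{\chi/\pi-1}{1-S_\ell(j,j)}\,S_\ell e_je_j^\top(I-S_\ell)$ for all $\ell$.
\EndFor
\State\Return $J,\cS$.
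\end{algorithmic}
\end{algorithm}

The sampling stage shrinks the unselected columns geometrically, at all frequencies at once. The pivoting stage then either selects each remaining column or eliminates it exactly.

\begin{remark}[Origin of the two stages]
The first stage is related to Maurey's sampling argument~\cite{Pis} and to the randomized Kaczmarz method~\cite{SV}, with step sizes of the type used in~\cite{MM}. Sampling followed by repair is the classical alteration method~\cite{AS}. For $L=1$, starting from $S=VV^H$ and taking $\pi=S(j,j)$, the second stage becomes the sequential determinantal sampler of~\cite{LGD,Pou}, whose output has the distribution of ARP~\cite{Epp}. The point of the factor $\chi/\pi-1$ is that the elimination stays unbiased for \emph{any} acceptance probability. All frequencies can therefore share one coin, whether or not they are aligned.
\end{remark}

Let $J_0$ and $S^0_\ell$ denote the state at the end of the sampling stage. All random variables below take finitely many values.

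\begin{lemma}[Sampling stage]\label{lem:one}
For all $\ell$, $j$ and $y$, we have $\PP(j\in J_0)\le(\Theta+1)a_j$, $\E S_\ell^0=T_\ell$, and
\[
\E\|(S^0_\ell-T_\ell)y\|^2\le\alpha\|(I-T_\ell)y\|_w^2,\qquad
\E\bigl[\mathbf 1_{j\notin J_0}\|S_\ell^0e_j\|^2\bigr]\le\frac{\|T_\ell e_j\|^2}{\Omega}.
\]
\end{lemma}

\begin{proof}
Fix $\ell$ and omit it. Index the iterations by $s=1,\dots,M$. The numbers $M$, $h_s$ and $u_s$ are deterministic.

One iteration multiplies $x=1/u$ by $1+1/(A(1+x))$. Since $\ln(1+1/t)\ge1/(t+1)$, it increases $x+\ln x$ by at least
\[
\frac{x}{A(1+x)}+\frac1{A(1+x)+1}\ge\frac1{A+1}.
\]
Initially $x=1/(\alpha\Omega)$, and $x<1/\alpha$ before the last iteration. Hence $M\le1+(A+1)\Theta\le A(\Theta+1)$, and $\PP(j\in J_0)\le Ma_j/A\le(\Theta+1)a_j$.

Put $\rho_s=(1-h_s)^2+Ah_s^2$. The definition of $h_s$ gives $h_sA(1+u_{s-1})=(1-h_s)u_{s-1}$, and therefore
\begin{equation}\label{eq:u}
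u_s=\rho_su_{s-1}+Ah_s^2,\qquad\prod_{s=1}^M\rho_s\le\frac{u_M}{u_0}\le\frac1\Omega .
\end{equation}
Columns of $T$ with $a_i=0$ vanish, so $\E[TD]=T$. For a fixed vector $v$,
\begin{equation}\label{eq:var}
\E\|T(D-I)v\|^2\le\E\|TDv\|^2=\sum_{i:\,a_i>0}\frac{A}{a_i}\|Te_i\|^2|v_i|^2\le A\|v\|_w^2 .
\end{equation}

Let $z=(I-T)y$, and let $d_s=(S-T)y$ after $s$ iterations. The update reads
\[
d_s=(1-h_s)d_{s-1}+h_sT(D_s-I)(z-d_{s-1}),\qquad d_0=0 .
\]
The last term has conditional mean zero. Thus $\E d_s=0$, which proves $\E S^0=T$ and gives $\E\|z-d_s\|_w^2\le\|z\|_w^2+\E\|d_s\|^2$. By \eqref{eq:var},
\[
\E\|d_s\|^2\le\rho_s\E\|d_{s-1}\|^2+Ah_s^2\|z\|_w^2 .
\]
Induction with \eqref{eq:u} yields $\E\|d_s\|^2\le u_s\|z\|_w^2$, and $u_M\le\alpha$.

Finally, define $g_0=Te_j$ and $g_s=(1-h_s)g_{s-1}-h_sT(D_s-I)g_{s-1}$. By \eqref{eq:var}, $\E\|g_s\|^2\le\rho_s\E\|g_{s-1}\|^2$. On the event $j\notin J_0$, we have $D_se_j=0$ for all $s$, and hence $S^0e_j=g_M$. The last claim follows from \eqref{eq:u}.
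\end{proof}

\begin{lemma}[Pivoting stage]\label{lem:two}
The pivoting stage is well defined, and its output is supported on $J$. Let $\E_0$ and $\PP_0$ denote conditioning on the sampling stage. Then $\E_0S_\ell=S^0_\ell$ and, for all $y$ and all $j\notin J_0$,
\begin{gather*}
\E_0\|(S_\ell-S_\ell^0)y\|^2\le\frac{\alpha^2}{1-\alpha^2}\|(I-S^0_\ell)y\|_w^2,\\
\PP_0(j\in J)\le\frac{2}{\alpha^2w_j}\sum_\ell\|S_\ell^0e_j\|^2 .
\end{gather*}
\end{lemma}

\begin{proof}
We have $\|S_\ell e_j\|\ge|S_\ell(j,j)|$ and $|t|^2+c|1-t|^2\ge c/(1+c)$ for $t\in\mathbb C$ and $c>0$. Hence the denominators in the definition of $\pi$ are positive, and
\begin{equation}\label{eq:pi}
\pi\le\frac{1+\alpha^2}{\alpha^2w_j}\sum_\ell\|S_\ell e_j\|^2 .
\end{equation}
If $\pi<1$, then $S_\ell(j,j)\ne1$ for every $\ell$, so the update is defined.

Fix $\ell$ and omit it. In terms of the state at the turn of $j$, put
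\[
G_j=I-\frac{\chi/\pi-1}{1-S(j,j)}\,Se_je_j^\top
\]
if an update is made, and put $G_j=I$ otherwise. An update acts by
\[
I-S\gets G_j(I-S),\qquad Se_i\gets G_jSe_i\quad(i\ne j),\qquad Se_j\gets(\chi/\pi)Se_j .
\]
So a rejected column becomes zero, or is already zero if $\pi=0$, and it stays zero. This proves the claim about the support.

Given the past, $G_j$ has mean $I$. The variance of $\chi/\pi$ is $(1-\pi)/\pi$, and the definition of $\pi$ gives $(1-\pi)\|Se_j\|^2\le\pi\alpha^2w_j|1-S(j,j)|^2$. Hence the conditional mean of $\|(G_j-I)v\|^2$ is at most $\alpha^2w_j|v_j|^2$.

Let $z$ be determined by the sampling stage. The vectors $z^{(j)}=G_j\cdots G_1z$ form a martingale. Its increments are orthogonal, and the second moment of each coordinate is nondecreasing. Therefore
\begin{align*}
\E_0\|z^{(n)}-z\|^2&\le\alpha^2\sum_jw_j\,\E_0|z_j^{(j-1)}|^2\le\alpha^2\,\E_0\|z^{(n)}\|_w^2\\
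&\le\alpha^2\bigl(\|z\|_w^2+\E_0\|z^{(n)}-z\|^2\bigr).
\end{align*}
Rearranging gives
\begin{equation}\label{eq:mart}
\E_0\|z^{(n)}-z\|^2\le\frac{\alpha^2}{1-\alpha^2}\|z\|_w^2 .
\end{equation}
For $z=(I-S^0)y$ we have $z^{(n)}=(I-S)y$, which proves the claims about the mean and the variance. For $z=S^0e_j$, the vector $z^{(j-1)}$ is column $j$ at its turn. By \eqref{eq:mart}, its expected squared norm is at most $\E_0\|z^{(n)}\|^2\le\|S^0e_j\|^2/(1-\alpha^2)$. Insert this in \eqref{eq:pi}, and note that $(1+\alpha^2)/(1-\alpha^2)\le2$ because $\alpha\le1/2$.
\end{proof}

To state the combined result, put
\[
K(\delta,\Lambda)=\ln\Lambda+\frac1\delta+2\ln\Bigl(1+\frac1\delta\Bigr)+4 .
\]

\begin{theorem}[Common-index rounding]\label{thm:round}
Algorithm~\ref{alg:round} returns a real tensor $\cS$ supported on $J$, with $\E\cS=\cT$ and $\operatorname{range}(S_\ell)\subseteq\operatorname{range}(T_\ell)$. For all $\ell$, $y$ and $j$,
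\begin{gather}
\E\|(S_\ell-T_\ell)y\|^2\le\delta\,\|(I-T_\ell)y\|_w^2,\label{eq:round}\\
\PP(j\in J)\le\bigl(K(\delta,\Lambda)-1\bigr)a_j+b_j/\Lambda .\label{eq:marg}
\end{gather}
In particular, $\PP(j\in J)\le K(\delta,L)\,a_j$ for $\Lambda=L$. With unit weights, every tensor $\cX$ satisfies
\begin{equation}\label{eq:mult}
\E\|\cX-\cX*\cS^\top\|_F^2\le(1+\delta)\|\cX-\cX*\cT^\top\|_F^2 .
\end{equation}
\end{theorem}

\begin{proof}
Both updates preserve the field $\mathbb F_\ell$ and the range inclusion. The two lemmas give the support and the mean. Let $z=(I-T_\ell)y$. By Lemma~\ref{lem:one}, $\E\|(I-S_\ell^0)y\|_w^2\le(1+\alpha)\|z\|_w^2$. The variances of the two stages add, so the left side of \eqref{eq:round} is at most
\[
\Bigl(\alpha+\frac{\alpha^2(1+\alpha)}{1-\alpha^2}\Bigr)\|z\|_w^2=\frac{\alpha}{1-\alpha}\|z\|_w^2=\delta\|z\|_w^2 .
\]
The lemmas also give $\PP(j\in J)\le(\Theta+1)a_j+2b_j/(\alpha^2\Omega)$. This implies \eqref{eq:marg}, since $\Theta+1\le K(\delta,\Lambda)-1$. For $\Lambda=L$, use $b_j\le La_j$. Finally, unbiasedness gives $\E\|(I-S_\ell)y\|^2=\|z\|^2+\E\|(S_\ell-T_\ell)y\|^2$, and \eqref{eq:mult} follows from \eqref{eq:parseval}.
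\end{proof}

The variance in \eqref{eq:round} is proportional to the \emph{residual} $(I-T_\ell)y$, whereas independent sampling gives a variance proportional to $\|y\|^2$. In particular, every vector fixed by $T_\ell$ is fixed by $S_\ell$ with probability one. No symmetry or positivity of $T_\ell$ is required. This matters below, where the best $T_\ell$ is in general an oblique projector.

\subsection{A semidefinite relaxation of slice complexity}

Convex self-representation programs have been used for column selection before; see, for example,~\cite{BXM}. The following program is designed to be a lower bound for Definition~\ref{def:k}. Minimize $\sum_jq_j$ over $q\in[0,1]^n$ and $T_\ell\in\mathbb F_\ell^{n\times n}$, subject to the following constraints for all $j$ and $\ell$:
\begin{gather}
T_\ell V_\ell=V_\ell,\qquad\|I-T_\ell\|_2^2\le1+\eps,\label{eq:c1}\\
c_{j\ell}:=\eps+2\re T_\ell(j,j)-P_\ell(j,j)\ge0,\qquad\|T_\ell e_j\|^2\le q_jc_{j\ell},\label{eq:c2}\\
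T_\ell=P_\ell T_\ell .\label{eq:c3}
\end{gather}
Constraint \eqref{eq:c2} is a rotated second-order cone, so this is a semidefinite program. Its feasible set is compact, and all its inequalities are strict for $T_\ell=P_\ell$ and $q_j$ slightly below one. Let $\kappa(\cV,\eps)$ be its value, and let $\kappa_\Pi(\cV,\eps)$ be the value without \eqref{eq:c3}.

\begin{lemma}[The program is a relaxation]\label{lem:sdp}
We have $\kappa(\cV,\eps)\le k(\cV,\eps)$ and $\kappa_\Pi(\cV,\eps)\le k_\Pi(\cV,\eps)$.
\end{lemma}

\begin{proof}
We treat both claims together and call the first one the restricted case. Let $k$ be the slice complexity in question. Call $(J,\cS)$ \emph{admissible} if $|J|\le k$, the tensor $\cS$ is supported on $J$, $S_\ell V_\ell=V_\ell$ for all $\ell$, and, in the restricted case, $S_\ell=P_\ell S_\ell$. Put $B_\ell=(I-S_\ell)^H(I-S_\ell)$.

\emph{Step 1.} We show that, for all positive semidefinite $Y_\ell\in\mathbb F_\ell^{n\times n}$,
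\begin{equation}\label{eq:inf}
\inf_{\text{admissible}}\ \sum_\ell\tr(Y_\ell B_\ell)\le(1+\eps)\sum_\ell\tr Y_\ell .
\end{equation}
Let $E_\ell=\mu_\ell^{-1/2}(I-P_\ell)Y_\ell^{1/2}$, and define $\cX$ by $X_\ell^H=[\,tV_\ell,\ E_\ell\,]$. For large $t$, the tensor $\cV$ is a leading right basis of $\cX$, and $\|\cX-\cX_r\|_F^2\le\sum_\ell\tr Y_\ell$. Definition~\ref{def:k} provides a set $J$ with $|J|\le k$ and an approximation $\cX*\mathcal Z^\top$, with $\mathcal Z$ supported on $J$, such that
\begin{equation}\label{eq:test}
\sum_\ell\mu_\ell\bigl(t^2\|(I-Z_\ell)V_\ell\|_F^2+\|(I-Z_\ell)E_\ell\|_F^2\bigr)\le(1+\eps)\sum_\ell\tr Y_\ell .
\end{equation}
Let $t\to\infty$ along a sequence on which $J$ is constant, and omit $\ell$. Then $ZV=V+O(1/t)$ and $ZE=O(1)$.

In the restricted case, $[\,tZV,\ ZE\,]$ has rank at most $r$, while $ZV$ has rank $r$ for large $t$. Hence $ZE=ZV(ZV)^\dagger ZE$, and so $(I-P)ZE=O(1/t)$. In this case we replace $Z$ by $PZ$. This changes $ZE$ by $O(1/t)$ and preserves $ZV=V+O(1/t)$.

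In both cases $ZV=ZD_JV$, so $D_JV$ has rank $r$. The matrices
\[
S=Z+(V-ZV)(V^HD_JV)^{-1}V^HD_J
\]
form an admissible pair with $J$, and $SE=ZE+O(1/t)$. Since $(I-S)P=0$, we have $\tr(Y_\ell B_\ell)=\mu_\ell\|(I-S_\ell)E_\ell\|_F^2$. Thus \eqref{eq:test} gives \eqref{eq:inf} in the limit.

\emph{Step 2.} Fix $\eps'>\eps$. The convex hull of the admissible tuples $(B_\ell)$ meets the open convex set $\mathcal O$ of Hermitian tuples with $B'_\ell\prec(1+\eps')I$ for all $\ell$. Otherwise, separation would give a nonzero Hermitian tuple $(Y_\ell)$ with
\[
\inf_{\text{admissible}}\sum_\ell\tr(Y_\ell B_\ell)\ge\sup_{\mathcal O}\sum_\ell\tr(Y_\ell B'_\ell).
\]
The supremum is finite only if all $Y_\ell\succeq0$, and it then equals $(1+\eps')\sum_\ell\tr Y_\ell$. This contradicts \eqref{eq:inf}. Hence there is a random admissible pair with $\E B_\ell\preceq(1+\eps')I$ for all $\ell$. Since $B_\ell=(I-P_\ell)B_\ell(I-P_\ell)$, we obtain
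\begin{equation}\label{eq:EB}
\E B_\ell\preceq(1+\eps')(I-P_\ell).
\end{equation}

\emph{Step 3.} Put $q_j=\PP(j\in J)$ and $T_\ell=\E S_\ell$, so that $\sum_jq_j\le k$. The linear constraints are inherited from $\cS$. Jensen's inequality and \eqref{eq:EB} give $\|I-T_\ell\|_2^2\le1+\eps'$. The $(j,j)$ entry of \eqref{eq:EB} gives
\[
\E\|S_\ell e_j\|^2\le\eps'+2\re T_\ell(j,j)-P_\ell(j,j).
\]
Since $S_\ell e_j=0$ unless $j\in J$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|T_\ell e_j\|^2\le q_j\,\E\|S_\ell e_j\|^2 .
\end{equation}
So $(q,\cT)$ is feasible with $\eps'$ in place of $\eps$. These points are bounded as $\eps'\downarrow\eps$, and any limit point proves the lemma.
\end{proof}

\subsection{Near-optimality for every basis}

\begin{algorithm}[H]
\caption{Common-index selection by relaxation and rounding}\label{alg:main}
\begin{algorithmic}[1]
\Input A basis $\cV$, parameters $\eps>0$ and $0<\delta\le1$, and a variant (a) or (b).
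\Output An index set $J$ and, in variant (a), a tensor $\cS$ supported on $J$.
\State Compute a minimizer $(q,\cT)$ for $\kappa(\cV,\eps)$ in variant (a), or for $\kappa_\Pi(\cV,\eps)$ in variant (b).
\State Set $w_j=1$ in variant (a), or $w_j=\max\{q_j,\eps\}$ in variant (b).
\State Run Algorithm~\ref{alg:round} on $\cT$ with $\Lambda=L$ to obtain $J$ and $\cS$.
\State In variant (b), add each index $j$ to $J$ independently with probability $q_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Near-optimal common-index selection]\label{thm:main}
Let $\cV$ be any basis, let $\eps>0$ and $0<\delta\le1$, and put $K=K(\delta,L)$. For fixed $\eps$ and $\delta$, Algorithm~\ref{alg:main} runs in polynomial time, and the following bounds hold for every $\cX\in\R^{m\times n\times p}$.
\begin{enumerate}
\item[(a)] In variant (a), the tensor $\cX*\cS^\top$ has tubal rank at most $r$, and
\begin{gather*}
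\E\|\cX-\cX*\cS^\top\|_F^2\le(1+\eps)(1+\delta)\|\cX-\cX*\cV*\cV^\top\|_F^2,\\
\E|J|\le(1+\eps K)\,\kappa(\cV,\eps)\le(1+\eps K)\,k(\cV,\eps).
\end{gather*}
\item[(b)] In variant (b), for $\eps\le1$,
\begin{gather*}
\E\|\cX-\Pi_J*\cX\|_F^2\le(1+\eps)(1+\delta\eps)\|\cX-\cX*\cV*\cV^\top\|_F^2,\\
\E|J|\le(1+6K)\,k_\Pi(\cV,\eps).
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
In both variants, \eqref{eq:c1} gives $I-T_\ell=(I-T_\ell)(I-P_\ell)$, and hence
\begin{equation}\label{eq:bias}
\|(I-T_\ell)y\|^2\le(1+\eps)\|(I-P_\ell)y\|^2 .
\end{equation}
It also bounds each $a_j$ in terms of $\eps$. So the sampling stage has polynomially many iterations, and the pivoting stage has at most $n$.

(a) The error bound follows from \eqref{eq:mult} and \eqref{eq:bias}. The rank bound follows from \eqref{eq:c3} and the range inclusion. By \eqref{eq:c3},
\[
0\le\|T_\ell e_j-P_\ell e_j\|^2=\|T_\ell e_j\|^2-2\re T_\ell(j,j)+P_\ell(j,j),
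\]
so $c_{j\ell}\le\eps+\|T_\ell e_j\|^2$. Constraint \eqref{eq:c2}, at a frequency that attains $a_j$, now gives $q_j\ge a_j/(a_j+\eps)$. By Theorem~\ref{thm:round},
\[
\PP(j\in J)\le\min\{1,Ka_j\}\le\frac{a_j+\eps Ka_j}{a_j+\eps}\le(1+\eps K)q_j .
\]
Sum over $j$ and apply Lemma~\ref{lem:sdp}.

(b) Let $t=\|T_\ell e_j\|$. By \eqref{eq:c2}, $t^2\le q_j(\eps+2t)\le q_j\eps+2q_j^2+t^2/2$. Hence $t^2\le6q_jw_j$ and $a_j\le6q_j$. So $\PP(j\in J)\le(1+6K)q_j$, and Lemma~\ref{lem:sdp} gives the count.

Let $J'$ be the set drawn in the last line of the algorithm. The matrices $S'_\ell=D_{J'}+(I-D_{J'})S_\ell$ are supported on the final set $J$, and $I-S'_\ell=(I-D_{J'})(I-S_\ell)$. Let $z=(I-T_\ell)y$. Independence, unbiasedness and \eqref{eq:round} give
\[
\E\|(I-S_\ell')y\|^2\le\sum_j(1-q_j)|z_j|^2+\delta\sum_jw_j|z_j|^2\le(1+\delta\eps)\|z\|^2,
\]
because $w_j\le q_j+\eps$ and $\delta\le1$. Conclude by \eqref{eq:bias}, \eqref{eq:parseval} and the optimality of $\Pi_J$.
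\end{proof}

For $\delta=\eps\le1$, part (a) has error factor $(1+\eps)^2$ and ratio
\[
1+\eps K=2+\eps\ln L+\eps\bigl(4+2\ln(1+1/\eps)\bigr)\le8+\eps\ln L .
\]
This ratio tends to $2$ as $\eps\to0$ with $L$ fixed. If instead $\eps$ is fixed and $L\to\infty$, the choice $\delta=(\ln L)^{-1/2}$ gives the error factor $1+\eps+o(1)$ and the ratio $(1+o(1))\,\eps\ln L$.

\paragraph{Consequences}
Write $1+\bar\eps=(1+\eps)(1+\delta)$. The first corollary shows that $\kappa$ characterizes the bases that admit few common slices.

\begin{corollary}[Characterization]
For every basis $\cV$,
\[
\kappa(\cV,\eps)\le k(\cV,\eps)\qquad\text{and}\qquad k(\cV,3\bar\eps)\le3(1+\eps K)\,\kappa(\cV,\eps).
\]
\end{corollary}

\begin{proof}
The first bound is Lemma~\ref{lem:sdp}. In variant (a) we have $S_\ell=P_\ell S_\ell$, so the excess $\|\cX-\cX*\cS^\top\|_F^2-\|\cX-\cX*\cV*\cV^\top\|_F^2$ is nonnegative. By Markov's inequality, with probability at least $1/3$, neither this excess nor $|J|$ is more than three times its mean.
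\end{proof}

The next corollary does not require solving any program.

\begin{corollary}[Explicit slice count]\label{cor:tau}
Let $\tau=\tau(\cV)$. Run Algorithm~\ref{alg:round} on $\cT=\cV*\cV^\top$ with unit weights and $\Lambda=rL/\tau$. Then $\cX*\cS^\top$ is an unbiased estimator of $\cX*\cV*\cV^\top$ of tubal rank at most $r$, with expected squared-error factor at most $1+\delta$, and
\[
\E|J|\le\tau\Bigl(\frac1\delta+\ln\frac{rL}{\tau}+2\ln\Bigl(1+\frac1\delta\Bigr)+4\Bigr).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:round} with $\sum_ja_j=\tau$ and $\sum_jb_j=rL$.
\end{proof}

For example, if only the \emph{initial} leverage scores agree across frequencies, then $\tau=r$, and about $r/\delta+r\ln L$ slices suffice.

\begin{corollary}[t-DEIM and tensor CUR]
Use variant (a) of Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(i)] For $\mathcal F\in\R^{n\times1\times p}$, the tensor $\cS*\mathcal F$ depends only on $\mathcal F(J,:,:)$, and
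\[
\E\|\mathcal F-\cS*\mathcal F\|_F^2\le(1+\bar\eps)\|\mathcal F-\cV*\cV^\top*\mathcal F\|_F^2 .
\]
\item[(ii)] Obtain $J$ and $J'$ from the leading right and left bases in a T-SVD of $\cX$. Put $\mathcal C=\cX(:,J,:)$ and $\mathcal R=\cX(J',:,:)$. Then
\[
\E\|\cX-\mathcal C*\mathcal C^\dagger*\cX*\mathcal R^\dagger*\mathcal R\|_F^2\le(1+6\bar\eps)\|\cX-\cX_r\|_F^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\cX=\mathcal F^\top$ in Theorem~\ref{thm:main}.

For (ii), fix a frequency and write $X=X_r+E$ with $X_r=U\Sigma V^H$. Let $S$ and $S'$ be the outputs for $V$ and $U$. Put $F=ES^HV$ and $G=U^HS'E$, so that $U^HF=0$ and $GV=0$. Since $SV=V$ and $S'U=U$, the matrices
\[
C_0=XS^HV=U\Sigma+F,\qquad R_0=U^HS'X=\Sigma V^H+G
\]
lie in the spans of the selected columns and rows. The two one-sided squared errors are $\|E\|_F^2+\|F\|_F^2$ and $\|E\|_F^2+\|G\|_F^2$. So $s=\|F\|_F^2+\|G\|_F^2$ satisfies $\E\sum_\ell\mu_\ell s_\ell\le2\bar\eps\|\cX-\cX_r\|_F^2$.

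Let $Z=C_0^\dagger X_rR_0^\dagger$ and $Y=C_0ZR_0$. Since $X_r=(C_0-F)V^H=U(R_0-G)$,
\[
\|X_r-Y\|_F^2\le\|(I-C_0C_0^\dagger)X_r\|_F^2+\|X_r(I-R_0^\dagger R_0)\|_F^2\le s .
\]
Hence $FZ\Sigma=(I-UU^H)(Y-X_r)V$ has squared Frobenius norm at most $s$. As $\|E\|_2\le\sigma_r(X)$,
\[
|\langle E,Y\rangle|=|\langle E,FZG\rangle|\le\|E\|_2\|FZ\|_F\|G\|_F\le\|FZ\Sigma\|_F\|G\|_F\le s .
\]
Together with $\langle E,X_r\rangle=0$, this gives $\|X-Y\|_F^2\le\|E\|_F^2+3s$. The two-sided projection is at least as accurate as $Y$. Sum over the frequencies and take expectations.
\end{proof}

\subsection{Selection for a prescribed tolerance}

We now drop the basis and the target rank, and compare with the best slices of the given tensor. For $0\le\eta\le\Delta$, let $k_\eta(\cX,\Delta)$ be the least $k$ with the following property. Whenever $\cX'$ is obtained from $\cX$ by appending horizontal slices of total Frobenius norm at most $\eta$, some $k$ lateral slices of $\cX'$ give a projection error of at most $\Delta$. The slices may depend on $\cX'$. Thus $k_0$ is the exact optimum for $\cX$, and $k_\eta$ is a version of it that is stable under small additional data.

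\begin{theorem}[Tolerance-driven selection]\label{thm:tol}
Let $\cT$ minimize $\nu=\sum_j\max_\ell\|T_\ell e_j\|^2$ subject to $\|\cX-\cX*\cT^\top\|_F\le\Delta$. Run Algorithm~\ref{alg:round} on $\cT$ with unit weights and $\Lambda=L$. Then, for all $0<\eta\le\Delta$,
\[
\E\|\cX-\Pi_J*\cX\|_F^2\le(1+\delta)\Delta^2,\qquad
\E|J|\le K(\delta,L)\Bigl(1+\frac\Delta\eta\Bigr)^2k_\eta(\cX,\Delta).
\]
\end{theorem}

\begin{proof}
Let $k=k_\eta(\cX,\Delta)$. By Theorem~\ref{thm:round}, it suffices to prove $\nu\le(1+\Delta/\eta)^2k$. For $\cS$ supported on a set of size at most $k$, put
\[
f_{j\ell}(\cS)=\|\cX-\cX*\cS^\top\|_F^2+\eta^2\|(I-S_\ell)e_j\|^2 .
\]
Given a probability vector $(\omega_{j\ell})$, append to $\cX$ the tensor with Fourier slices $\eta\operatorname{diag}_j(\sqrt{\omega_{j\ell}/\mu_\ell})$, which has norm $\eta$. By the definition of $k$, some such $\cS$ satisfies $\sum_{j,\ell}\omega_{j\ell}f_{j\ell}(\cS)\le\Delta^2$.

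Fix $\Delta'>\Delta$. Separation, as in Step~2 of Lemma~\ref{lem:sdp}, gives a random such $\cS$ with $\E f_{j\ell}(\cS)\le\Delta'^2$ for all $j$ and $\ell$. Let $q_j$ be the probability that its supporting set contains $j$, and let $\cT'=\E\cS$. By Jensen's inequality, $\|\cX-\cX*\cT'^\top\|_F\le\Delta'$. By \eqref{eq:cs} and the triangle inequality, $\|T'_\ell e_j\|^2\le q_j(1+\Delta'/\eta)^2$. Use $\sum_jq_j\le k$, and pass to a limit point as $\Delta'\downarrow\Delta$.
\end{proof}

The program is convex, and $\nu\le n$ because the identity is feasible. So this method also runs in polynomial time. For fixed $\delta$ and $\eta=\Delta/2$, its ratio is $O(\log 2L)$.

\begin{remark}[Stability cannot be dropped]
Consider a consistent integer system $Bx=b$ with $N$ unknowns, and fix $\zeta>0$. The least number of nonzeros in a real solution cannot be approximated within $2^{\log^{1-\zeta}N}$ in deterministic polynomial time, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\operatorname{polylog}N})$~\cite{AK}. Take $L=N+1$, $X_\ell=[\,B,\ t\,be_\ell^\top]$ with $e_\ell\in\R^L$, and $\Delta=\|B\|_F$. The support of any solution has error at most $\Delta$. Conversely, a set $J$ with $|J|\le N$ misses one of the last $L$ columns. If its error is at most $2\Delta$, then $b$ is within $2\sqrt p\,\Delta/t$ of the span of the selected columns of $B$. For a suitable $t$ of polynomial bit length, $b$ lies in that span. Hence the same inapproximability holds for $k_0(\cX,\Delta)$, even when the error $2\Delta$ is allowed.
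\end{remark}

\section{Sharpness of the bounds}\label{sec:lower}

\subsection{The explicit slice count}

Both leading terms of Corollary~\ref{cor:tau} are necessary, regardless of running time. Part (i) below extends the matrix lower bound of~\cite{DV,BDM}.

\begin{proposition}
Let $\tau=\theta r\ge2$, where $\theta$ and $r$ are positive integers.
\begin{enumerate}
\item[(i)] For $L\ge\theta$ and every integer $d\ge1$, there is a basis of total leverage $\tau$ with $k(\cV,\eps)\ge\tau/(\eps+1/d)$ for all $\eps$.
\item[(ii)] For all large $L$, there is a basis of total leverage at most $\tau$ with $k_\Pi(\cV,\eps)\ge(\tau-1)\ln L$ for all $\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Split $n=\tau d$ indices into $\theta$ groups, each consisting of $r$ cells of size $d$. Assign a group to each frequency so that every group is used. Let the columns of $V_\ell$ be the normalized indicators of the cells in its group $G$. Let $(q,\cT)$ satisfy \eqref{eq:c1}--\eqref{eq:c3}. Then $\tr T_\ell=r$, and $T_\ell(j,j)=0$ for $j\notin G$. For $j\in G$ we have $|T_\ell(j,j)|^2\le\|T_\ell e_j\|^2/d\le q_jc_{j\ell}/d$. Since $\sum_{j\in G}c_{j\ell}=\eps rd+r$, the Cauchy--Schwarz inequality gives $r^2\le r(\eps+1/d)\sum_{j\in G}q_j$. Sum over the groups and apply Lemma~\ref{lem:sdp}.

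(ii) Let $n=\tau L$. For each $\ell$ independently, split the indices uniformly at random into $\tau$ cells of size $L$. Let $V_\ell$ consist of the normalized indicators of the first $r$ cells. A fixed set of $k=\lfloor(\tau-1)\ln L\rfloor$ indices misses the first cell with probability at least $(1-L/(n-k))^k$. Since $(\tau-1)\ln\frac{\tau}{\tau-1}<1$, this is at least $L^{c-1}$ for some $c=c(\tau)>0$ and all large $L$. The probability that some $k$-set satisfies \eqref{eq:span} is therefore at most $n^k\exp(-L^c)$, which tends to zero.
\end{proof}

\subsection{The approximation ratio}

\begin{theorem}[Optimality of the ratio]\label{thm:hard}
Let $1/\eps$ be a positive integer, and let $0<\zeta<1$. Suppose that a randomized polynomial-time algorithm, given the Fourier slices of any basis with $r=1$ and $L$ large enough, returns a set $J$ that satisfies \eqref{eq:span} and
\[
\E|J|\le(1-\zeta)\,\eps\ln L\cdot k(\cV,\eps).
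\]
Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$.
\end{theorem}

Thus the ratio in Theorem~\ref{thm:main}(a) cannot be improved asymptotically, even if any finite error factor is accepted. The reduction is Feige's set-cover construction~\cite{Fei}, in the symmetric form based on graph coloring from~\cite{FHKS}. The additional observation here is that this symmetry bounds the slice complexity. We use two published facts.
\begin{itemize}
\item For some $c_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $c_0$ of the edges monochromatic~\cite{FHKS}.
\item Give one prover a random edge and another prover a random endpoint of it. The first answers with a proper coloring of the edge, the second with a color, and they win if they agree on the endpoint. For graphs of the second kind, this game has value at most $1-c_0/2$. By Raz's theorem~\cite{Raz}, its $t$-fold parallel repetition then has value at most $2^{-c_1t}$, for a constant $c_1>0$.
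\end{itemize}

\begin{proof}
\emph{Construction.} Let the graph have $N$ vertices. Put $\xi=\zeta/5$, and fix a power of two $g\ge1/\xi$. Let $u$ be the least multiple of $4g$ above $C\log\log N$, where $C$ is a large constant. A repeated Hadamard code gives sets $W_1,\dots,W_g\subset\{1,\dots,u\}$ with $|W_i|=u/2$ and $|W_i\setminus W_{i'}|=u/4$ for $i\ne i'$.

A \emph{seed} is a sequence of $u$ pairs, each consisting of an edge and one of its endpoints. There are $R=(5N)^u$ seeds. Prover $i$ is asked the edges in the positions $W_i$ and the endpoints in the other positions. For a uniform seed, this question is uniform among $Q=(5N^2/2)^{u/2}$ possibilities. An answer properly colors each of these edges and colors each of these vertices, so there are $d=18^{u/2}$ answers. Given the seed, an answer induces a coloring $b\in\{1,2,3\}^u$ of the $u$ endpoints, and each $b$ is induced by $d/3^u$ answers.

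Put $M=R^{\lceil1/\xi\rceil}$, and draw independent uniform functions $f_1,\dots,f_M$ from $\{1,2,3\}^u$ to $\{1,\dots,g\}$. The slice indices are the triples (prover, question, answer). The frequencies are the pairs $\ell=(\omega,x)$ of a seed $\omega$ and an integer $1\le x\le M$, so $L=RM$, and we take $p=2L-1$. Let $H_\ell$ consist of the triples $(i,\text{question of $i$ under }\omega,a)$ for which $a$ induces a coloring $b$ with $f_x(b)=i$. Then $|H_\ell|=d$. Set $V_\ell=d^{-1/2}\mathbf 1_{H_\ell}$, which is a rational vector. Condition \eqref{eq:span} says that $J$ meets every $H_\ell$. The instance has size $N^{O(\log\log N)}$.

\emph{Colorable graphs.} Take a proper coloring and permute its colors uniformly at random, independently in each of the $u$ positions. Let $J_*$ consist of the $gQ$ triples that answer according to these colorings. Each triple lies in $J_*$ with probability $1/d$. Under any seed, all provers induce the same coloring, so $J_*$ meets each $H_\ell$ in exactly one index $j_\ell$. This index is uniform on $H_\ell$.

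The matrix $S_\ell=\sqrt d\,V_\ell e_{j_\ell}^\top$ fixes $V_\ell$. For $y\perp V_\ell$, it satisfies $\E S_\ell y=0$ and $\E\|S_\ell y\|^2\le\|y\|^2$. Let $\bar{\cS}$ be the average of $1/\eps$ independent copies of $\cS$. It has tubal rank one, it is supported on at most $gQ/\eps$ indices, and $\E\|(I-\bar S_\ell)y\|^2\le(1+\eps)\|(I-P_\ell)y\|^2$ for all $y$. Hence $k(\cV,\eps)\le gQ/\eps$.

Since $\ln L\le(1+\xi)\ln M$, the assumed algorithm has $\E|J|\le(1-4\xi)gQ\ln M$. By Markov's inequality, with probability at least $\xi$ it returns a set that meets every $H_\ell$ and satisfies
\begin{equation}\label{eq:small}
|J|\le(1-3\xi)\,gQ\ln M .
\end{equation}

\emph{Graphs of the second kind.} Fix provers $i\ne i'$ and condition on the seed outside $W_i\setminus W_{i'}$. Their strategies then play the $(u/4)$-fold repeated game. So, for any strategies, the probability that some two provers induce the same coloring is at most $g^22^{-c_1u/4}$.

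Let $s=\lfloor(1-2\xi)g\ln M\rfloor$. Consider a family of at most $s$ pairs $(b,i)$ with distinct colorings $b$. A given $f_x$ satisfies $f_x(b)\ne i$ for all these pairs with probability at least $(1-1/g)^s\ge e^{-s/(g-1)}\ge M^{\xi-1}$. Hence, except with probability $(1+g3^u)^s\exp(-M^\xi)=o(1)$, every such family is avoided by some $f_x$. Assume that this event holds.

Suppose that $J$ meets every $H_\ell$ and satisfies \eqref{eq:small}. Call a triple of $J$ \emph{active} for a seed if its prover is asked its question under that seed. The mean number of active triples is $|J|/Q$. By Markov's inequality, at least a fraction $\xi$ of the seeds have at most $s$ active triples. For such a seed, no $f_x$ avoids all the pairs $(b,i)$ arising from the active triples. So two active triples with different provers induce the same coloring.

Let each prover answer uniformly among the triples of $J$ that carry its question, and arbitrarily if there are none. Two provers then induce the same coloring with probability at least $\xi/s^2$. Since $s=O(u\log N)$, this exceeds $g^22^{-c_1u/4}$ for large $C$ and $N$, which is a contradiction.

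Running the algorithm $O(1/\xi)$ times and testing \eqref{eq:small} therefore distinguishes the two kinds of graphs with bounded error.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

The number of common slices that a basis requires is captured by a semidefinite program, and a damped form of randomized pivoting turns its solution into an actual selection. The resulting guarantee holds for every basis. Its overhead $\eps\ln L$ is asymptotically the best that an efficient algorithm can achieve when $1/\eps$ is an integer, under the assumption of Theorem~\ref{thm:hard}. The upper bounds use the Fourier transform only through the decoupling into $L$ matrices with positive weights. They therefore apply equally to higher-order t-products and to column selection for $L$ unrelated matrices.

Our methods oversample, so they do not replace Theorem~\ref{thm:ala} when its assumptions hold and exactly $r$ slices are required. For $\eps>1$, the ratio in Theorem~\ref{thm:main}(a) grows linearly in $\eps$, and we do not know whether this is necessary. We also do not know the best ratio against $k_\Pi$ when $\eps$ tends to zero with $L$. On the practical side, fast solvers for the relaxation, the floating-point behavior of the pivoting stage, and a numerical comparison with T-ARP remain to be studied.

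\end{document}
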